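# Consistent Online Gaussian Process Regression with Moving Inducing Inputs: A Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Streaming sparse Gaussian processes summarize past samples at a few inducing inputs, which are relocated as data arrive. Because their locations depend on the labels and old samples are never revisited, existing convergence theory does not apply. Koppel, Pradhan and Rajawat (2020) posed this as an open problem and suggested that the step size would have to decay exponentially. We solve the problem for the standard streaming variational update. For any continuous kernel, we give a condition for consistency that permits dependent inputs and label-dependent motion (Theorem 1). For differentiable periodic Matérn kernels, we determine exactly which polynomial step-size schedules guarantee consistency (Theorem 2). When the smoothness also exceeds half the dimension, we find the worst-case risk up to constants for every sample size, model order and step size (Theorem 3). If $d_T$ is the number of inducing inputs needed offline for the minimax rate, then unrestricted motion requires $M\gg d_T$ for consistency and $M\gtrsim d_T^2$ for that rate. The lower bounds come from a resonance: inducing inputs that circle slowly near their starting points can do as much damage as relocating all of them at every step.

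## 1 Introduction

Exact Gaussian process (GP) regression stores every sample, so its cost grows without bound on a data stream. The usual remedy is to represent the posterior through the function values at $M$ inducing inputs (Titsias, 2009). In the streaming version, the previous approximation replaces the discarded data, and the inducing inputs are re-optimized as samples arrive (Csató and Opper, 2002; Bui et al., 2017; Maddox et al., 2021).

Each relocation distorts the summary of all earlier samples, and the distortions compound. The locations also depend on the labels, which destroys the independence used in offline analyses. Koppel et al. (2020, Sec. 4) ask how far inducing inputs may move per update. Reasoning from mixing conditions, they expect exponentially decaying steps to be necessary, and they leave the question open.

Our answer is most explicit for a Matérn kernel of smoothness $\nu>\max\{1,p/2\}$ on the $p$-dimensional torus. Put $s=\nu+p/2$. Suppose the inducing inputs have spacing $h$ and move at most $\eta$ per sample. Then the worst-case posterior risk over $T$ samples is of order

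$$
\min\Big\{1,\ \Big(\frac1T+h^{2s}J\Big)^{\nu/s}\Big\},\qquad J:=\min\Big\{T,\ 1+\Big(\frac{T\eta}{h}\Big)^2\Big\}. \tag{1}
$$

Fixed inducing inputs correspond to $J=1$. Our contributions are to:

- bound the risk for any continuous kernel and any rule for moving the inducing inputs, with no independence or mixing condition on the inputs (Theorem 1);
- show that, for $\nu>1$, spacing $t^{-a}$ and step size $t^{-b}$ guarantee consistency if and only if $a>1/(2s)$ or $b>1-(s-1)a$ (Theorem 2);
- prove (1) as both an upper and a lower bound (Theorem 3).

**Table 1** Guarantees for sparse GP and kernel regression.

| Access to data | Inducing variables | Guarantee | Reference |
|---|---|---|---|
| Batch | Chosen once | KL and contraction rates | Burt et al. (2020); Nieman et al. (2022) |
| All samples stored | Sampled online | Regret | Calandriello et al. (2019); Jézéquel et al. (2019) |
| Stream | Retained samples | Stationarity | Koppel et al. (2020) |
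| Stream | Added, never moved | KL error of one update | Pescador-Barrios et al. (2025) |
| Stream | Fixed spectral features | Regret | Ohn (2026) |
| Stream | Moving, label-dependent | Matching upper and lower bounds | This work |

**Context** Offline, order $d_T=T^{p/(2s)}$ inducing variables suffice for minimax contraction (Nieman et al., 2022). The closest online result is that of Ohn (2026), who obtains fast regret when the inducing variables are fixed throughout. Pescador-Barrios et al. (2025) let the inducing set grow, but their bound relative to the exact posterior contains an uncontrolled term inherited from earlier updates. Maddox et al. (2021) show experimentally that poor relocation causes forgetting. We know of no earlier risk bound for general label-dependent motion, and no earlier lower bound in terms of its speed.

Several of our tools come from elsewhere. The Lyapunov function extends the ridge regression identity of Zhdanov and Kalnishkan (2013), and time-averaged consistency of exact GPs is studied by Seeger et al. (2008). The first half of Lemma 3 is a form of the quantum union bound (Gao, 2015; O'Donnell and Venkateswaran, 2022). The lower bound uses parallel transport along a moving subspace (Kato, 1950; Wilczek and Zee, 1984). Dupont (1982) observed a related failure of finite element methods under frequent remeshing.

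## 2 Gaussian Process Regression

Let $\mathcal X$ be a compact metric space and $\kappa$ a continuous kernel with $\kappa(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$. Write $\phi(x)=\kappa(x,\cdot)$ and $\phi_t=\phi(x_t)$. We use the prior $\mathrm{GP}(0,\kappa)$ and a Gaussian likelihood with fixed variance $\sigma^2>0$.

**Assumption 1** The labels are $y_t=f_0(x_t)+\varepsilon_t$ with $f_0$ continuous. Given $x_t$ and everything before time $t$, the noise $\varepsilon_t$ has mean zero and variance at most $\sigma^2$.

The input $x_t$ may depend arbitrarily on the past. We use the maximal information gain

$$
\gamma_T=\sup_{x_1,\dots,x_T}\log\det\big(I+\sigma^{-2}[\kappa(x_i,x_j)]_{i,j\le T}\big).
$$

Fix a reference probability measure $\pi$ with full support, and write $\|\cdot\|_2$ for the norm of $L^2(\pi)$. The inputs need not follow $\pi$. The operator $Bq=\int\phi(x)q(x)\,d\pi(x)$ is the adjoint of the embedding of $\mathcal H$ in $L^2(\pi)$.

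## 3 Online Gaussian Processes with Moving Inducing Inputs

Let $Z_t$ be the finite set of inducing inputs at time $t$. Let $P_t$ be the orthogonal projection onto $\mathcal H_t=\operatorname{span}\{\phi(z):z\in Z_t\}$, and let $Q_t=I-P_t$. Thus $P_tf$ is the minimum-norm interpolant of $f$ on $Z_t$.

The update of Bui et al. (2017) multiplies the previous approximation by the new likelihood. It then takes the best variational approximation based on $f(Z_t)$. This averages the quadratic log-likelihood conditionally on $f(Z_t)$, which replaces $f$ by its interpolant and adds a constant. With fixed hyperparameters and one sample per update, the result is as follows.

> **Algorithm 1** Streaming sparse variational GP
>
> Initialize $A_0=0$ and $b_0=0$. For $t=1,2,\dots$:
>
> 1. Receive $x_t$. Predict with mean $\mu_{t-1}(x_t)$ and latent variance $v_{t-1}(x_t)$, where
> $$\mu_{t-1}=(\sigma^2I+A_{t-1})^{-1}b_{t-1},\qquad v_{t-1}(x)=\sigma^2\langle\phi(x),(\sigma^2I+A_{t-1})^{-1}\phi(x)\rangle .$$
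> 2. Receive $y_t$. Choose $Z_t$ by any measurable, possibly randomized, rule based on the data so far.
> 3. Set $A_t=P_t(A_{t-1}+\phi_t\otimes\phi_t)P_t$ and $b_t=P_t(b_{t-1}+y_t\phi_t)$.

If $Z_t$ never changes, this is the posterior of Titsias (2009).

### 3.1 Transporting the Past Samples

Unrolling step 3 gives

$$
A_t=\sum_{i\le t}\psi_{i,t}\otimes\psi_{i,t},\qquad b_t=\sum_{i\le t}y_i\psi_{i,t},\qquad \psi_{i,t}:=P_tP_{t-1}\cdots P_i\,\phi_i .
$$

The algorithm therefore performs exact inference with the transported features $\psi_{i,t}$ in place of $\phi_i$. We measure the distortion of sample $i$ by

$$
D_{i,t}=\|\phi_i-\psi_{i,t}\|^2+\big(\|\phi_i\|^2-\|\psi_{i,t}\|^2\big).
$$

Both terms are nonnegative. They will be controlled by

$$
\lambda_t=\|Q_tB\|^2=\sup_{\|f\|\le1}\|f-P_tf\|_2^2,\qquad 
\Delta_t=\|(P_t-P_{t-1})B\|=\sup_{\|f\|\le1}\|P_tf-P_{t-1}f\|_2 .
$$

Here $\lambda_t$ is the error of interpolation on $Z_t$, and $\Delta_t$ is the change in the interpolant caused by one move. Define

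$$
\Lambda_{i,T}=\min\Big\{\sum_{t=i}^T\lambda_t,\ \Big(\sqrt{\lambda_i}+\sum_{t=i+1}^T\Delta_t\Big)^2\Big\},\qquad
\omega(\Lambda)=\sup_x\inf_{q}\big\{\Lambda\|q\|_2^2+\|\phi(x)-Bq\|^2\big\}.
$$

The function $\omega$ is nondecreasing and at most $1$.

### 3.2 Computational Effort

In the coordinates $\{\phi(z):z\in Z_t\}$, the state consists of an $M\times M$ matrix and an $M$-vector. A move transforms them by $K_{Z_tZ_t}^{-1}K_{Z_tZ_{t-1}}$, where $K$ denotes a kernel matrix. Each update takes $O(M^3)$ operations and $O(M^2)$ memory, and no sample is stored.

## 4 Balancing Mobility and Parsimony

As in Koppel et al. (2020), we evaluate each posterior at the next input.

**Definition 1** The *risk* of Algorithm 1 is

$$
R_T=\frac1T\sum_{t=1}^T\mathbb E\big[(\mu_{t-1}(x_t)-f_0(x_t))^2+v_{t-1}(x_t)\big].
$$

The algorithm is *consistent* if $R_T\to0$.

For i.i.d. inputs, $R_T$ is the time average of the posterior expected squared $L^2$ distance to $f_0$. For arbitrary inputs, $R_T/(4\sigma^2)$ bounds the average squared Hellinger distance between the predictive distribution and $\mathcal N(f_0(x_t),\sigma^2)$, because $d_H^2\le\mathrm{KL}/2$.

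**Theorem 1** *Under Assumption 1, the following hold for every rule in step 2.*

*(i) For every $f\in\mathcal H$, with $C_\sigma$ depending only on $\sigma$,*

$$
R_T\le C_\sigma\Big[\|f-f_0\|_\infty^2+\frac{\|f\|^2+\gamma_T}{T}+\frac{1+\|f\|^2}{T}\sum_{i=1}^T\mathbb E\,\omega(\Lambda_{i,T})\Big].
$$

*(ii) Let $f_0$ lie in the uniform closure of $\mathcal H$. Suppose that, almost surely, either $\sum_t\lambda_t<\infty$, or $\lambda_t\to0$ and $\sum_t\Delta_t<\infty$. Then the algorithm is consistent.*

*Proof* See Appendix B. ∎

The first alternative places no limit on the motion. For the squared exponential kernel on a cube, $\lambda_t\le e^{-c/h_t}$ once the fill distance $h_t$ is small (Wendland, 2005, Thm. 11.22). Thus $O(\log^pt)$ well-spread inducing inputs give consistency at every continuous $f_0$, even if all of them are relocated at every step.

We now show that the conditions of Theorem 1 are sharp for Matérn kernels.

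**Assumption 2** $\mathcal X$ is the torus $\mathbb R^p/\mathbb Z^p$, $\pi$ is uniform, and $\kappa$ is the periodic Matérn kernel

$$
\kappa(x,x')=\sum_{k\in\mathbb Z^p}S(k)e^{2\pi\mathrm ik\cdot(x-x')},\qquad S(k)\propto\langle k\rangle^{-2s},\qquad \sum_kS(k)=1 .
$$

Here $\langle k\rangle=(1+|k|^2)^{1/2}$ and $s=\nu+p/2$, with $\nu>1$.

The condition $\nu>1$ says that $z\mapsto\phi(z)$ is differentiable, which is the natural setting for gradient-based search.

Call $Z$ *$h$-regular* if every point of $\mathcal X$ is within $h$ of $Z$ and distinct points of $Z$ are at least $h/\Gamma$ apart. Such a set has $M\asymp h^{-p}$ points. The constant $\Gamma$ is fixed and at least the number $\Gamma_0(p,\nu)$ defined before Lemma 5. A step has *size at most $\eta$* if some bijection $Z_{t-1}\to Z_t$ displaces each point by at most $\eta$. The *standard design* has i.i.d. uniform inputs and independent $\mathcal N(0,\sigma^2)$ noise. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $p,\nu,\sigma,\Gamma$.

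For $a>0$ and $b\ge0$, a motion *follows the schedule $(a,b)$* if, for $2^j\le t<2^{j+1}$, the set $Z_t$ is $2^{-aj}$-regular and each step with $t\ne2^j$ has size at most $2^{-bj}$. At the times $2^j$ the set may be rebuilt, which lets it grow.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(i) If $a>1/(2s)$ or $b>1-(s-1)a$, then every motion following the schedule $(a,b)$ is consistent, for every continuous $f_0$ and every input process.*

*(ii) Otherwise, there are a deterministic motion following the schedule and a function $f_0(x)=\cos(2\pi\xi\cdot x)$ such that $\limsup_TR_T>0$ under the standard design.*

*Proof* See Appendix C. ∎

For finite horizons we take $f_0$ in the Sobolev ball $\mathcal F=\{f:\sum_k\langle k\rangle^{2\nu}|\hat f_k|^2\le1\}$, whose smoothness matches the prior. Its minimax risk is of order $T^{-\nu/s}=T^{-2\nu/(2\nu+p)}$.

**Theorem 3** *Let Assumption 2 hold with $\nu>p/2$, and use the standard design. For $T\ge1$, $0<h\le1$ and $\eta\ge0$, let $R^*(T,h,\eta)$ be the supremum of $R_T$ over $f_0\in\mathcal F$ and over all rules that keep $Z_t$ $h$-regular and take steps of size at most $\eta$. Then, with $J$ as in (1),*

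$$
R^*(T,h,\eta)\asymp\min\Big\{1,\Big(\frac1T+h^{2s}J\Big)^{\nu/s}\Big\}.
$$

*The lower bound holds with a deterministic motion.*

*Proof* See Appendix D. ∎

With $d_T=T^{p/(2s)}$, Theorem 3 gives the following necessary and sufficient conditions.

| Regime | $R^*\to0$ | $R^*\lesssim T^{-\nu/s}$ |
|---|---|---|
| No motion | $M\to\infty$ | $M\gtrsim d_T$ |
| Unrestricted motion | $M/d_T\to\infty$ | $M\gtrsim d_T^2$ |
| $M\asymp d_T$ | $\eta=o(h/\sqrt T)$ | $\eta\lesssim h/T$ |

At the offline model order, each inducing input may therefore travel a bounded number of spacings in total without loss of rate. Steps of size $h/\sqrt T$ are already as harmful as arbitrary jumps.

The reason is that a product of nearby projections acts almost as a rotation, and around a closed path this rotation need not be the identity. We construct a path on which each lap rotates a low frequency $\xi$ toward an oscillation at the grid scale, through an angle of order $(|\xi|h)^s$. A symmetry keeps the two in phase, so the angles add over successive laps. Once the total is of order one, old and new samples contradict each other in the summary.

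## 5 Conclusion

Streaming variational GPs tolerate much more motion than a mixing argument suggests. Polynomially decaying steps suffice, and with enough inducing inputs no decay is needed. Equation (1) gives the exact tradeoff between model order and mobility.

Our guarantees concern time-averaged risk with fixed hyperparameters. The lower bounds are worst cases over motions: they limit every guarantee based on spacing and step size, but do not assert that a particular optimizer follows a harmful path. The sharp tradeoff for $\nu\le1$ remains open.

## Appendix A Technical Lemmas

Fix the realized inputs and inducing sets. For any real sequence $\tilde y$, define the Lyapunov function

$$
\Phi_t(\tilde y)=\min_{f\in\mathcal H}\ \sum_{i\le t}(\tilde y_i-\langle f,\psi_{i,t}\rangle)^2+\sigma^2\|f\|^2 .
$$

Its minimizer $\tilde\mu_t\in\mathcal H_t$ is linear in $\tilde y$, and equals $\mu_t$ when $\tilde y=y$.

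**Lemma 1** *For every $f\in\mathcal H$,*

$$
TR_T\le C_\sigma\,\mathbb E\Big[\sum_{i\le T}(f_0(x_i)-\langle f,\psi_{i,T}\rangle)^2+\|f\|^2+\gamma_T+\sum_{i\le T}D_{i,T}\Big].
$$

*Proof* Put $\ell_t=v_{t-1}(x_t)/\sigma^2\le\sigma^{-2}$. We split an update into appending $\phi_t$ and then projecting all features by $P_t$.

The objective at time $t-1$ equals $\Phi_{t-1}+\langle f-\tilde\mu_{t-1},(\sigma^2I+A_{t-1})(f-\tilde\mu_{t-1})\rangle$. Appending $\phi_t$ therefore raises its minimum by $(\tilde y_t-\tilde\mu_{t-1}(x_t))^2/(1+\ell_t)$. Projecting cannot lower the minimum, because the projected objective at $f$ is at least the unprojected objective at $P_tf$. Hence, on every sample path,

$$
\sum_{t\le T}\frac{(\tilde y_t-\tilde\mu_{t-1}(x_t))^2}{1+\ell_t}\le\Phi_T(\tilde y). \tag{2}
$$

Write $\mu_{t-1}(x_t)=m_t+n_t$, where $m_t$ comes from the labels $f_0(x_i)$ and $n_t$ from the labels $\varepsilon_i$. For the first sequence, (2) gives

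$$
\sum_t(m_t-f_0(x_t))^2\le(1+\sigma^{-2})\Big[\sum_i(f_0(x_i)-\langle f,\psi_{i,T}\rangle)^2+\sigma^2\|f\|^2\Big].
$$

For the second, $\Phi_T(\varepsilon)\le\sum_t\varepsilon_t^2$, so

$$
\sum_t\frac{n_t^2-2\varepsilon_tn_t}{1+\ell_t}\le\sum_t\varepsilon_t^2\ell_t .
$$

Both $n_t$ and $\ell_t$ are determined before $\varepsilon_t$ is drawn, and $\sigma^2n_t^2\le\sum_{i<t}\varepsilon_i^2$ is integrable. Taking expectations gives $\mathbb E\sum_t n_t^2\le(1+\sigma^2)\,\mathbb E\sum_t\ell_t$.

It remains to bound $\sum_t\ell_t$. We use $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$. Let $G_t$ be the Gram matrix of $(\psi_{i,t})_{i\le t}$, and put $L_t=\log\det(I+G_t/\sigma^2)$.

Appending $\phi_t$ raises this log-determinant by $\log(1+\ell_t)$. Projecting subtracts a positive semidefinite matrix from the Gram matrix. The traces of the subtracted matrices sum to $\sum_i(\|\phi_i\|^2-\|\psi_{i,T}\|^2)$. Finally, $G_T\preceq2\operatorname{Gram}(\phi_i)+2\operatorname{Gram}(\phi_i-\psi_{i,T})$. Therefore

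$$
\sum_t\log(1+\ell_t)\le L_T+\sigma^{-2}\sum_iD_{i,T}\le2\gamma_T+3\sigma^{-2}\sum_iD_{i,T}.
$$

Since $\ell_t\le(1+\sigma^{-2})\log(1+\ell_t)$, the lemma follows. ∎

For slow motion, inequality (2) has a converse.

**Lemma 2** *If $\theta=\|Q_tP_{t-1}\|\le1/2$, then*

$$
\Phi_t(\tilde y)\le(1+C_\sigma\theta^2)\,\Phi_{t-1}(\tilde y)+2(\tilde y_t-\tilde\mu_{t-1}(x_t))^2 .
$$

*Proof* Write $\mu=\tilde\mu_{t-1}$. On $\mathcal H_{t-1}$ we have $F:=P_{t-1}P_tP_{t-1}\succeq(1-\theta^2)I$. Let $f=P_tF^{-1}\mu$. Then $f\in\mathcal H_t$, $P_{t-1}f=\mu$ and $\|f\|^2=\langle\mu,F^{-1}\mu\rangle$. Hence

$$
\|f-\mu\|^2=\|f\|^2-\|\mu\|^2\le2\theta^2\|\mu\|^2 .
$$

Also $\langle f,\psi_{i,t}\rangle=\langle\mu,\psi_{i,t-1}\rangle$ for $i<t$, and $\langle f,\psi_{t,t}\rangle=f(x_t)$. Evaluating the objective at $f$ gives

$$
\Phi_t\le\Phi_{t-1}+2(\tilde y_t-\mu(x_t))^2+(2\sigma^2+4)\theta^2\|\mu\|^2 .
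$$

To finish, use $\sigma^2\|\mu\|^2\le\Phi_{t-1}$. ∎

**Lemma 3** *Let $W=P_n\cdots P_1$ be any product of orthogonal projections, and define the nonnegative quadratic form*

$$
\mathcal D(g)=2\langle g,g-Wg\rangle=\|g-Wg\|^2+\|g\|^2-\|Wg\|^2\le4\|g\|^2 .
$$

*Then*

$$
\mathcal D(g)\le4\sum_{t=1}^n\|Q_tg\|^2\qquad\text{and}\qquad \mathcal D(g)\le2\Big(\|Q_1g\|+\sum_{t=2}^n\|(P_t-P_{t-1})g\|\Big)^2 .
$$

*Proof* Let $g_0=g$, $g_t=P_tg_{t-1}$, $r_0=0$ and $r_t=Q_tg$. Telescoping gives

$$
\mathcal D(g)=2\sum_t\langle r_t,Q_tg_{t-1}\rangle=2\sum_t\langle r_t,g_{t-1}\rangle .
$$

By Pythagoras, $\sum_t\|Q_tg_{t-1}\|^2=\|g\|^2-\|Wg\|^2\le\mathcal D(g)$. Cauchy–Schwarz now proves the first bound.

For the second, let $a_t=\|r_t-r_{t-1}\|$ and $e_t=g_t-g+r_t$. Then $e_0=0$ and $e_t=P_t(e_{t-1}+r_t-r_{t-1})$. Hence $\|e_t\|\le\sum_{u\le t}a_u$ and $e_t\perp r_t$. It follows that

$$
\begin{aligned}
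2\langle r_t,g_{t-1}\rangle&=2\langle r_t,r_t-r_{t-1}\rangle+2\langle r_t-r_{t-1},e_{t-1}\rangle\\
&\le\|r_t\|^2-\|r_{t-1}\|^2+a_t^2+2a_t\sum_{u<t}a_u .
\end{aligned}
$$

Summing gives $\mathcal D(g)\le\|r_n\|^2+(\sum_ta_t)^2\le2(\sum_ta_t)^2$. ∎

For the rest of this appendix Assumption 2 holds, so $\mathcal H$ is the Sobolev space $H^s$. We use two standard facts. The first is the sampling inequality (Arcangéli et al., 2007, Thm. 4.1, applied on the unit cube). There is $h_0\in(0,1/2]$ such that, if $Z$ has fill distance at most $h\le h_0$, then

$$
\|u\|_2^2\lesssim h^{2s}\|u\|^2+h^p\sum_{z\in Z}u(z)^2 . \tag{3}
$$

The second holds for any family of cubes $U$ of side $\delta\le1$ with bounded overlap, and for $j\in\{0,1\}$:

$$
\sum_U\sup_U|\nabla^ju|^2\lesssim\delta^{-p-2j}\big(\|u\|_2^2+\delta^{2s}\|u\|^2\big). \tag{4}
$$

This is the embedding $H^s\subset C^1$, rescaled to each cube and summed.

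**Lemma 4** *We have $\gamma_T\lesssim T^{1-\nu/s}$ and $\omega(\Lambda)\lesssim\Lambda^{\nu/s}$. If $Z_t$ is $h$-regular with $h\le h_0$, then $\lambda_t\lesssim h^{2s}$ and $\|Q_tf\|_\infty\lesssim h^\nu\|Q_tf\|$. If $Z_{t-1}$ is also $h$-regular and the step has size at most $\eta$, then*

$$
\|Q_tP_{t-1}\|+\|Q_{t-1}P_t\|\lesssim\eta/h,\qquad \Delta_t\lesssim\eta h^{s-1}.
$$

*Proof* Hadamard's inequality in the Fourier basis gives $\gamma_T\le\sum_k\log(1+TS(k)/\sigma^2)\lesssim T^{p/(2s)}=T^{1-\nu/s}$.

For $\Lambda\le1$, take $q(z)=\sum_{\langle k\rangle\le K}e^{2\pi\mathrm ik\cdot(z-x)}$ with $K=\Lambda^{-1/(2s)}$. This gives $\omega(\Lambda)\lesssim\Lambda K^p+K^{-2\nu}\lesssim\Lambda^{\nu/s}$. For $\Lambda>1$, use $\omega\le1$.

Since $Q_tf$ vanishes on $Z_t$, (3) gives $\|Q_tf\|_2\lesssim h^s\|Q_tf\|$. Then (4) with $j=0$ gives the uniform bound.

The last two claims are now immediate if $\eta>h$, so let $\eta\le h$. Interpolate any $u$ on $Z_t$ by disjoint smooth bumps of radius $h/(2\Gamma)$. For integer $k$, this interpolant has squared $H^k$ norm $\lesssim h^{p-2k}\sum_{z\in Z_t}u(z)^2$. By Hölder's inequality on Fourier coefficients, the same holds for $k=s$. Since $P_tu$ has minimum norm,

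$$
\|P_tu\|^2\lesssim h^{p-2s}\sum_{z\in Z_t}u(z)^2 . \tag{5}
$$

Let $\|f\|\le1$ and $u=Q_{t-1}f$, which vanishes on $Z_{t-1}$. Apply the mean value theorem and (4), with cubes of side $2h$ centered on $Z_{t-1}$:

$$
\sum_{z\in Z_t}u(z)^2\lesssim\eta^2h^{2s-p-2}. \tag{6}
$$

By (5) and (6), $\|P_tQ_{t-1}\|\lesssim\eta/h$. Exchanging the two sets and taking adjoints gives both angle bounds.

Finally, $P_t-P_{t-1}=P_tQ_{t-1}-Q_tP_{t-1}$. The function $P_tQ_{t-1}f$ agrees with $u$ on $Z_t$, and $Q_tP_{t-1}f$ vanishes there. Both have norm $\lesssim\eta/h$. By (3) and (6), both have $L^2$ norm $\lesssim\eta h^{s-1}$. ∎

**A resonant loop** Define the even, 1-periodic function

$$
G(d)=\sum_{j\in\mathbb Z^p\setminus\{0\}}|j|^{-2s}\cos(2\pi j_1d).
$$

It is $C^2$ because $\nu>1$, and $G(d)<G(0)$ for $0<d<1$. We may therefore fix $d_0\in(0,1/2)$ with $G'(d_0)\ne0$. Set $\Gamma_0=2\sqrt p/d_0$.

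Given $h\le1$, let $m=\lceil\sqrt p/h\rceil$. Let $Z(r,d)$ consist of two copies of the lattice $m^{-1}\mathbb Z^p/\mathbb Z^p$, shifted along the first axis by $(r-d/2)/m$ and $(r+d/2)/m$. For $d_0\le d\le1-d_0$, this set is $h$-regular.

One *lap* takes $(r,d)$ around the rectangle

$$
(0,d_0)\to(1,d_0)\to(1,1-d_0)\to(0,1-d_0)\to(0,d_0),
$$

using $n$ equal steps per side. Each step has size at most $h/n$.

Complexify $\mathcal H$, with inner products linear in the second argument. A discrete Fourier transform over the lattice splits the span of $\phi(Z(r,d))$ into orthogonal two-dimensional pieces, one for each class of frequencies $\xi+m\mathbb Z^p$. Call these pieces $V_\xi(r,d)$. Every projection along the lap preserves the frequency classes. The product of the $4n$ projections thus restricts to a contraction $U_\xi$ of $V_\xi(0,d_0)$.

**Lemma 5** *There are $c_1,C_1>0$ such that, if $\tau:=\langle\xi\rangle/m\le c_1$, then both eigenvalues $\zeta$ of $U_\xi$ satisfy*

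$$
|1-\zeta|\ge c_1\tau^s-C_1/n .
$$

*Proof* **Coordinates.** Identify the frequency class with $\ell^2(\mathbb Z^p)$ through the orthonormal functions $\sqrt{S(\xi+mj)}\,e^{2\pi\mathrm i(\xi+mj)\cdot x}$. Let $\mathbf e_0$ be the unit vector at $j=0$. Then $V_\xi(r,d)$ is spanned by the two vectors $\mathbf e_0+\tau^s\mathbf w(r\pm d/2)$, where $\mathbf w(z)_0=0$ and

$$
\mathbf w(z)_j=\big(m^{-2}+|j+\xi/m|^2\big)^{-s/2}e^{-2\pi\mathrm ij_1z}\qquad(j\neq0).
$$

The amplitude is $|j|^{-s}(1+O(\tau))$ uniformly in $j$, and $\sum_{j\ne0}|j|^{2-2s}<\infty$. Thus $\mathbf w=\bar{\mathbf w}+O(\tau)$ in $C^1$, where $\bar{\mathbf w}(z)_j=|j|^{-s}e^{-2\pi\mathrm ij_1z}$. The limiting inner products $\langle\bar{\mathbf w}(z),\bar{\mathbf w}(z')\rangle=G(z'-z)$ are real.

Let $\mathbf n$ be the unit vector along $\mathbf w(r+d/2)-\mathbf w(r-d/2)$. For small $\tau$, the norm of this difference is bounded below on the rectangle. Let $\mathbf o$ be the component of $\mathbf w(r-d/2)$ orthogonal to $\mathbf n$. Then

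$$
E_1=\frac{\mathbf e_0+\tau^s\mathbf o}{(1+\tau^{2s}\|\mathbf o\|^2)^{1/2}},\qquad E_2=\mathbf n
$$

form an orthonormal basis $E=(E_1,E_2)$ of $V_\xi(r,d)$, with uniformly bounded derivatives.

**Continuous transport.** Traverse each side in unit time. The $2\times2$ matrix $\Omega=E^*\dot E$ is skew-Hermitian, so the solution of $\dot X=-\Omega X$, $X(0)=I$, is unitary.

In these bases, the projection from time $u$ to time $u+1/n$ has matrix

$$
E(u+1/n)^*E(u)=I-\int_u^{u+1/n}\Omega+O(n^{-2}).
$$

The propagator of the differential equation has the same expansion. Both are contractions, so the errors add over the $4n$ steps:

$$
\|U_\xi-X(4)\|\le C_1/n. \tag{7}
$$

**The determinant is one.** Let $Y=\operatorname{diag}(-2\pi\mathrm ij_1)$. Then $E(r,d)=e^{rY}E(0,d)$. Hence $\operatorname{tr}(E^*\partial_dE)$ does not depend on $r$, and the two sides on which $d$ varies cancel in $\int\operatorname{tr}\Omega$.

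On the other two sides, $\operatorname{tr}(E^*\partial_rE)$ is the trace of the compression of $Y$ to $V_\xi(r,d)$. This trace is unchanged when the subspace is multiplied by any $e^{r'Y}$. Since $\mathbf w$ is 1-periodic, $V_\xi(0,1-d_0)=e^{Y/2}V_\xi(0,d_0)$. These two sides therefore cancel as well, and $\det X(4)=\exp(-\int\operatorname{tr}\Omega)=1$.

**The rotation is nontrivial.** Bars denote quantities built from $\bar{\mathbf w}$. The entry $\Omega_{22}=\langle\mathbf n,\dot{\mathbf n}\rangle$ is imaginary and lies within $O(\tau)$ of a real number, so it is $O(\tau)$. Directly,

$$
\Omega_{11}=O(\tau^{2s}),\qquad \Omega_{21}=\tau^s\big(\langle\bar{\mathbf n},\dot{\bar{\mathbf o}}\rangle+O(\tau)\big).
$$

Thus $X=I+O(\tau)$. The equation $\dot X_{21}=-\Omega_{21}X_{11}-\Omega_{22}X_{21}$ first gives $X_{21}=O(\tau^s)$, and then

$$
X_{21}(4)=-\tau^s\int_0^4\langle\bar{\mathbf n},\dot{\bar{\mathbf o}}\rangle+O(\tau^{s+1}).
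$$

The vectors $\bar{\mathbf w}(r\pm d/2)$ have equal norms and a real inner product, so $\bar{\mathbf o}$ is their midpoint. Differentiating gives

$$
\langle\bar{\mathbf n},\dot{\bar{\mathbf o}}\rangle=-\frac{G'(d)\,\dot r}{\sqrt{2(G(0)-G(d))}} .
$$

Since $G'(1-d_0)=-G'(d_0)$, the two sides on which $r$ varies now add. The integral equals $-2G'(d_0)/\sqrt{2(G(0)-G(d_0))}\ne0$. Hence $|X_{21}(4)|\ge c_1\tau^s$ when $c_1$ is small enough.

**Conclusion.** A unitary $2\times2$ matrix of determinant one has the form $\begin{pmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{pmatrix}$. It moves every unit vector by exactly $(|\alpha-1|^2+|\beta|^2)^{1/2}\ge|\beta|$. Apply this to $X(4)$ and a unit eigenvector of $U_\xi$, and use (7). ∎

**Lemma 6** *There are $c_2,C_2>0$ with the following property. Use the standard design with $f_0(x)=\cos(2\pi\xi\cdot x)$, $\xi\in\mathbb Z^p\setminus\{0\}$, and let $\Phi_t$ refer to the labels $f_0(x_i)$. Suppose that $T,h,\eta$ satisfy*

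$$
\langle\xi\rangle h\le c_2,\qquad(\langle\xi\rangle h)^{2s}J\ge C_2 .
$$

*Then any deterministic motion with $Z_{T_0}=Z(0,d_0)$ has a deterministic $h$-regular continuation, with steps of size at most $\eta$, such that*

$$
\sum_{t=T_0+1}^{T_0+T}\mathbb E(\mu_{t-1}(x_t)-f_0(x_t))^2\ge c_2T-\mathbb E\Phi_{T_0}.
$$

*Proof* We take $c_2$ small and $C_2$ large. In particular $h\le h_0$, $J\ge C_2$ and $\eta>0$. Put

$$
n=\lceil\max\{h/\eta,\sqrt T\}\rceil,\qquad N=\lfloor T/(4n)\rfloor,\qquad N'=\lfloor N/3\rfloor .
$$

Perform $N$ laps, ending at $T_1=T_0+4nN$, and then stand still. We have $4nN\ge T/2$, $n\ge\sqrt J$ and $N'\gtrsim\sqrt J$. By Lemma 5, if $C_2$ is large, the eigenvalues $\zeta_1,\zeta_2$ of $U_\xi$ satisfy $|1-\zeta_l|\ge1/N'$.

**An annihilating polynomial.** For each $l$ there is $1\le k_l\le N'$ with $|1-\zeta_l^{k_l}|\ge1/2$. Otherwise $\operatorname{Re}\zeta_l^k>1/2$ for all $0\le k\le N'$, which gives the contradiction

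$$
|1-\zeta_l^{N'}|=|1-\zeta_l|\,\Big|\sum_{k=0}^{N'-1}\zeta_l^k\Big|\ge\frac12 .
$$

Define

$$
a(z)=\sum_ja_jz^j=(1+z+\dots+z^{N'-1})\prod_{l=1}^2\frac{z^{k_l}-\zeta_l^{k_l}}{1-\zeta_l^{k_l}} .
$$

Then $\deg a<N$, $a(1)=N'$ and $|a_j|\le16$. By Cayley–Hamilton, $a(U_\xi)=0$.

**A lower bound on $\Phi_{T_1}$.** For $T_0<i\le T_1$, let $j(i)$ be the number of laps after the one containing $i$. Put

$$
\alpha_i=\operatorname{Re}\big(a_{j(i)}e^{2\pi\mathrm i\xi\cdot x_i}\big).
$$

The vector $\mathbb E[e^{2\pi\mathrm i\xi\cdot x_i}\phi_i]$ has the single frequency $\xi$. Transporting it to the end of its own lap gives a vector $g_k\in V_\xi(0,d_0)$, which depends only on the position $k$ of $i$ within the lap. The projections are real operators, so

$$
\mathbb E\sum_i\alpha_i\psi_{i,T_1}=\operatorname{Re}\sum_{k=1}^{4n}a(U_\xi)g_k=0 .
$$

The summands $\alpha_i\psi_{i,T_1}$ are independent, so $\mathbb E\|\sum_i\alpha_i\psi_{i,T_1}\|^2\le\sum_i\mathbb E\alpha_i^2\le256T$. On the other hand, $\mathbb E\sum_i\alpha_if_0(x_i)=2nN'\gtrsim T$.

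In the definition of $\Phi_{T_1}$, drop the terms with $i\le T_0$. Bound each remaining square by $u^2\ge2\beta\alpha_iu-\beta^2\alpha_i^2$, where $\beta>0$, and minimize over $f$:

$$
\Phi_{T_1}\ge2\beta\sum_i\alpha_if_0(x_i)-\beta^2\sum_i\alpha_i^2-\frac{\beta^2}{\sigma^2}\Big\|\sum_i\alpha_i\psi_{i,T_1}\Big\|^2 .
$$

Choosing $\beta$ to be a small constant gives $\mathbb E\Phi_{T_1}\gtrsim T$.

**From $\Phi_{T_1}$ to the risk.** By Lemma 4, $\|Q_tP_{t-1}\|\lesssim1/n$ along the laps, which is below $1/2$ for large $C_2$. Since $T/n^2\le1$, iterating Lemma 2 gives

$$
\Phi_{T_1}\lesssim\Phi_{T_0}+\sum_{t=T_0+1}^{T_1}(m_t-f_0(x_t))^2,
$$

with $m_t$ as in Lemma 1. The motion is deterministic, so the noise part $n_t$ has mean zero given the inputs. It can only increase the mean squared error. ∎

## Appendix B Proof of Theorem 1

**(i)** Apply Lemma 3 to $W=P_T\cdots P_i$. For every $q\in L^2(\pi)$,

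$$
\|(I-W)Bq\|^2\le\mathcal D(Bq)\le4\Lambda_{i,T}\|q\|_2^2. \tag{8}
$$

Since $\mathcal D$ is a nonnegative quadratic form,

$$
D_{i,T}=\mathcal D(\phi_i)\le\inf_q\big\{2\mathcal D(Bq)+2\mathcal D(\phi_i-Bq)\big\}\le8\,\omega(\Lambda_{i,T}). \tag{9}
$$

These bounds hold on every sample path, however the inducing inputs were chosen. Moreover,

$$
(f_0(x_i)-\langle f,\psi_{i,T}\rangle)^2\le2\|f-f_0\|_\infty^2+2\|f\|^2D_{i,T}.
$$

Substituting into Lemma 1 proves (i).

**(ii)** The embedding of $\mathcal H$ in $L^2(\pi)$ is injective, so $B$ has dense range. Since $\phi(\mathcal X)$ is compact, $\omega(\Lambda)\to0$ as $\Lambda\to0$.

Compactness also gives, for each $\epsilon>0$, a subspace of some finite dimension $k$ within distance $\epsilon$ of every $\phi(x)$. Then $\gamma_T\le k\log(1+T/\sigma^2)+T\epsilon^2/\sigma^2$, so $\gamma_T=o(T)$.

Either hypothesis gives $\sup_{T\ge i}\Lambda_{i,T}\to0$ almost surely as $i\to\infty$. By bounded convergence, the last term in (i) tends to zero. Thus $\limsup_TR_T\le C_\sigma\|f-f_0\|_\infty^2$ for every $f\in\mathcal H$, which proves (ii). ∎

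## Appendix C Proof of Theorem 2

Constants in this appendix may also depend on $a$ and $f_0$.

**(i)** The space $\mathcal H$ contains the trigonometric polynomials, so it is uniformly dense in the continuous functions. Consider the epoch $[2^j,2^{j+1})$ for large $j$. By Lemma 4, $\lambda_t\lesssim2^{-2saj}$ there. If $a>1/(2s)$, then $\sum_t\lambda_t<\infty$.

At the start of the epoch, $\Delta_t\le\sqrt{\lambda_t}+\sqrt{\lambda_{t-1}}\lesssim2^{-saj}$. The other steps of the epoch contribute $\lesssim2^{j(1-b-(s-1)a)}$ in total. If $b>1-(s-1)a$, then $\sum_t\Delta_t<\infty$. In both cases Theorem 1(ii) applies.

**(ii)** In epoch $j\ge1$, put $T_0=2^j$, $T=2^j-1$, $h=2^{-aj}$ and $\eta=2^{-bj}$. Since both conditions of (i) fail,

$$
h^{2s}J\ge\min\{Th^{2s},\,T^2\eta^2h^{2s-2}\}\ge1/4 .
$$

Fix $\xi\ne0$ with $\langle\xi\rangle^{2s}\ge4C_2$, and let $f_0=\cos(2\pi\xi\cdot x)$. The hypotheses of Lemma 6 hold for all large $j$.

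Begin every epoch at the corresponding set $Z(0,d_0)$. Use the motion of Lemma 6 in the epochs $j=l^2$ with $l$ large, and stand still in all other epochs.

Let $T_0=2^{l^2}$. A sample $i\le T_0$ that arrived after epoch $(l-1)^2$ has experienced changes only at the starts of epochs. For such a sample, $\Lambda_{i,T_0}\lesssim i^{-2sa}$. The earlier samples number $o(T_0)$. Evaluating the objective at $f_0\in\mathcal H$ and using (9),

$$
\Phi_{T_0}\le\|f_0\|^2\Big(\sigma^2+\sum_{i\le T_0}D_{i,T_0}\Big)=o(T_0),
$$

uniformly over sample paths. Lemma 6 now gives $R_{2T_0-1}\ge c_2/2-o(1)$. ∎

## Appendix D Proof of Theorem 3

Put $\Lambda=T^{-1}+h^{2s}J$.

**Upper bound.** If $\Lambda\ge1$ or $h>h_0$, Lemma 1 with $f=0$ gives $R_T\lesssim1$, which suffices. Otherwise Lemma 4 gives $\Lambda_{i,T}\lesssim h^{2s}J$. With (9), this yields

$$
\gamma_T+\sum_iD_{i,T}\lesssim T\Lambda^{\nu/s}.
$$

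Let $f$ be the Fourier truncation of $f_0$ to $\langle k\rangle\le K:=\Lambda^{-1/(2s)}$. Then

$$
\|f-f_0\|_2^2\le\Lambda^{\nu/s},\qquad \|f\|^2/T\le\Lambda\|f\|^2\lesssim\Lambda K^p=\Lambda^{\nu/s}.
$$

Let $g_i=P_iP_{i+1}\cdots P_Tf$, so that $\langle f,\psi_{i,T}\rangle=g_i(x_i)$. By Lemma 1, it suffices to prove

$$
\mathbb E\sum_i(f-g_i)(x_i)^2\lesssim T\Lambda\|f\|^2. \tag{10}
$$

The difficulty is that $g_i$ depends on $x_i$. Divide time into $\lesssim\sqrt T$ blocks of length at most $k=\lceil\sqrt T\rceil$, and let $i^*$ be the last index in the block of $i$. We treat $f-g_{i^*}$ and $g_{i^*}-g_i$ separately.

*Block endpoints.* On every sample path, the adjoint form of (8) gives $\|f-g_{i^*}\|_2^2\lesssim\Lambda\|f\|^2$. Also $\|f-g_{i^*}\|\le2\|f\|$.

Partition $\mathcal X$ into cubes of side $\delta=1/\lceil T^{1/(2s)}\rceil$. For a given block, let $N_{\max}$ be the largest number of its inputs in one cube. The binomial moment generating function gives

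$$
\mathbb EN_{\max}\le\log(\delta^{-p})+(e-1)k\delta^p\lesssim k\delta^p,
$$

where the last step uses $p/(2s)<1/2$. By (4) and $\delta^{2s}\le\Lambda$, the block contributes $\lesssim N_{\max}\delta^{-p}\Lambda\|f\|^2$ to $\sum_i(f-g_{i^*})(x_i)^2$. The expected total over all blocks is $\lesssim T\Lambda\|f\|^2$.

*Within blocks.* We have $g_{t+1}-g_t=Q_tg_{t+1}$, with $g_{t+1}\in\mathcal H_{t+1}$. Pythagoras and the angle bound of Lemma 4 give

$$
\sum_{t<T}\|g_{t+1}-g_t\|^2\lesssim\min\{1,T\eta^2/h^2\}\|f\|^2\le\frac JT\|f\|^2 .
$$

By Cauchy–Schwarz within each block and the uniform bound of Lemma 4,

$$
\sum_i\|g_{i^*}-g_i\|_\infty^2\lesssim k^2h^{2\nu}\frac JT\|f\|^2\lesssim h^{2\nu}J\|f\|^2 .
$$

If $h^{-p}\le T$, then $h^{2\nu}J\le Th^{2s}J$. Otherwise $h^{2\nu}J\le T^{1-2\nu/p}\le1$. In both cases $h^{2\nu}J\le T\Lambda$, which proves (10).

**Lower bound.** Under the standard design, every estimator based on $T$ samples has worst-case squared $L^2$ risk $\gtrsim T^{-\nu/s}$ over $\mathcal F$ (Stone, 1982; Yang and Barron, 1999). By convexity, the estimator $T^{-1}\sum_t\mu_{t-1}$ has risk at most $R_T$. Hence $R^*\gtrsim T^{-\nu/s}$.

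Next, keep $Z_t$ fixed. All the means then lie in one space of dimension $\lesssim h^{-p}$. By counting dimensions, some nonzero trigonometric polynomial of degree $\lesssim1/h$ is $L^2$-orthogonal to that space. Scaling it to the boundary of $\mathcal F$ shows $R^*\gtrsim h^{2\nu}$.

These two bounds suffice when $J$ is bounded above or $h$ is bounded below. In the remaining case, let

$$
\xi=(K,0,\dots,0),\qquad K=\big\lceil\big(C_2/(h^{2s}J)\big)^{1/(2s)}\big\rceil .
$$

Then $(\langle\xi\rangle h)^{2s}J\ge C_2$. Also $\langle\xi\rangle h\lesssim h+J^{-1/(2s)}$, which is at most $c_2$ when $h$ is small and $J$ is large. Apply Lemma 6 with $T_0=0$, where $\Phi_0=0$.

The proof of that lemma bounds the noise-free part of the error, which is linear in $f_0$. We may therefore rescale to $f_0=\langle\xi\rangle^{-\nu}\cos(2\pi\xi\cdot x)\in\mathcal F$, and obtain

$$
R^*\gtrsim K^{-2\nu}\asymp\min\{1,(h^{2s}J)^{\nu/s}\}.
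$$

Together with $R^*\gtrsim T^{-\nu/s}$, this completes the proof. ∎
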